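\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{How many Fourier nodes does a Gaussian--Laplace mixture need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study density estimation from the empirical characteristic function (CF) of $M$ i.i.d.\ observations at $P$ nodes chosen in advance. The target is a Gaussian--Laplace mixture in dimension $d\le3$, with bounded parameters and a fixed number of components, at least two of them Laplace. When the CF values are known to any fixed polynomial precision, the minimax squared $L_2$ risk has exact order $(MP)^{-(4-d)/4}$ for $M^{\varepsilon}\le P\le M^{\alpha_d-\varepsilon}$, where $\alpha_1=1/3$ and $\alpha_2=\alpha_3=1$. The lower bound holds for the empirical averages of any $2P$ bounded features, so no linear sketch improves on Fourier features in this range. Although the model has finitely many parameters, retaining the full-sample rate therefore requires $M^{1/3-o(1)}$ averages on the line and $M^{1-o(1)}$ averages in dimensions two and three. On the line, for $P\le M^{1/3-\varepsilon}$, the lower bound also holds for exact CF values at polynomially bounded nodes. The main tool is a general two-point bound for linear sketches, derived from the entropy growth of a random walk.
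\end{abstract}

\section{Introduction}
A large sample is often replaced by a short list of empirical averages before a model is fitted. Such a list, called a linear sketch, can be formed in one pass and merged across data sets. Values of the empirical characteristic function (CF) are the standard example. The basic question is how long the list must be if statistical accuracy is to be retained.

Dang and Entoma \cite{DE} fit a positive Gaussian--Laplace mixture to the empirical CF of $M$ observations at $P$ nodes. They bound the expected squared $L_2$ density error in dimensions $d\le3$, and observe that the cost of a training epoch depends on $P$ but not on $M$. When Laplace components are allowed, their simplified bound is at least of order $M^{-(4-d)/4}$ for every Fourier window and every $P$; see Section~\ref{sec:complexity}. This leaves open what can be achieved with $P$ nodes.

Two lines of earlier work bear on the question. The first gives sufficient conditions. In regular parametric models, a large enough fixed grid gives asymptotic efficiency arbitrarily close to one \cite{FM}. In compressive learning \cite{KBGP,GBKT1}, separated Gaussian mixtures are recovered from a Fourier sketch whose size does not depend on $M$ \cite{GBKT2,BG}. Sparse Fourier transforms also give efficient algorithms for mixtures with Laplace components \cite{KKLZ}. These results suggest that a model with few parameters needs few nodes.

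The second line gives lower bounds. Choi and Kim \cite{CK} show that a two-sample test with a fixed number of random Fourier features is inconsistent. Andoni et al.\ \cite{ANPW} use a testing argument to bound the size of linear sketches for frequency moments. Closest in form to our result, Acharya et al.\ \cite{ACST} obtain minimax rates over Besov classes that are powers of $M2^{\ell}$ when each observation is reduced to $\ell$ bits. This covers histograms with $2^\ell$ cells. In a general sketch, however, each observation contributes of order $P\log M$ bits, and information is lost through summation. We know of no earlier result that determines the joint dependence of the risk on $M$ and $P$ for the mixture class of \cite{DE}.

Our contributions are listed below. They concern i.i.d.\ data from that class, with $d\le3$, at least two Laplace components, and features chosen before the data are seen. We put $\alpha_1=1/3$ and $\alpha_2=\alpha_3=1$.
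\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item We prove a two-point bound for arbitrary bounded features whose averages are read to polynomial precision (Theorem~\ref{thm:twopoint}). It implies that, for $P\le M^{1-\varepsilon}$, every estimator based on $2P$ such averages has worst-case squared $L_2$ risk at least $c(MP)^{-(4-d)/4}$ (Theorem~\ref{thm:lower}).
\item For $d=1$, $P\le M^{1/3-\varepsilon}$ and polynomially bounded Fourier nodes, we prove the same bound for exact empirical-CF values (Theorem~\ref{thm:exact}).
\item For $M^\varepsilon\le P\le M^{\alpha_d-\varepsilon}$, we give deterministic nodes and a mixture-valued estimator that attain the lower bound up to a constant (Theorem~\ref{thm:upper}).
\item We deduce that $\alpha_d$ is the threshold exponent of $P$ at which the full-sample error exponent is recovered (Corollary~\ref{cor:threshold}). In dimensions two and three, a rate-optimal linear sketch of polynomial precision is thus almost as long as the sample.
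\end{itemize}

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:lower} and~\ref{sec:exact} prove the lower bounds, and Section~\ref{sec:upper} constructs the estimator. Section~\ref{sec:complexity} draws consequences for complexity, and Section~\ref{sec:conclusion} concludes. Two routine proofs are given in the appendices.

\section{Estimation from a finite sketch}\label{sec:setting}
\subsection{The mixture class}
Following \cite{DE}, let $g_\theta$ be the density on $\R^d$ with CF
\begin{equation}\label{eq:model}
G_\theta(\eta)=\int e^{i\eta\cdot x}g_\theta(x)\,dx=\sum_{k=1}^K\beta_k\,e^{i\eta\cdot z_k}\,\Phi_k(\eta),\qquad K=K_{\mathcal G}+K_{\mathcal L}.
\end{equation}
Here $\Phi_k(\eta)=\exp(-\eta^\top\Sigma_k\eta/2)$ for the $K_{\mathcal G}$ Gaussian components, and $\Phi_k(\eta)=(1+\eta^\top\Lambda_k\eta)^{-1}$ for the $K_{\mathcal L}$ Laplace components. The compact parameter set $\Theta$ is given by
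\[
\beta_k\ge0,\quad \sum_k\beta_k=1,\quad |z_k|\le\bar\mu,\quad
\sigma_{\min}^2I\preceq\Sigma_k\preceq\sigma_{\max}^2I,\quad
b_{\min}^2I\preceq\Lambda_k\preceq b_{\max}^2I,
\]
where all five bounds are positive.

\begin{assumption}[Standing assumptions]\label{ass}
We have $d\in\{1,2,3\}$, $K_{\mathcal L}\ge2$ and $K_{\mathcal G}\ge0$. The observations $X_1,\dots,X_M$ are i.i.d.\ with density $g_\theta$ for some $\theta\in\Theta$. The numbers $\varepsilon\in(0,1)$ and $A\ge1$ are fixed.
\end{assumption}

Constants $c,C>0$ may depend on $d,\Theta,\varepsilon,A$ and on the fixed parameters of the statement at hand. All statements are for $M$ larger than such a constant.

\subsection{Sketches and minimax risks}
A \emph{linear sketch} is specified by a Borel map $\psi:\R^d\to[-1,1]^{2P}$. The estimator sees only
\begin{equation}\label{eq:sketch}
Y=\frac1M\sum_{j=1}^M\psi(X_j)+M^{-A}\xi,
\end{equation}
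where $\xi$ is an independent standard normal vector that models round-off. In a \emph{Fourier sketch}, $\psi(x)=(\cos\eta_p\cdot x,\ \sin\eta_p\cdot x)_{p\le P}$. Then $Y$ lists, up to round-off, the values of $\widehat G_M(\eta)=M^{-1}\sum_je^{i\eta\cdot X_j}$ at the nodes $\eta_p$. Define
\[
\mathcal R^{\rm lin}(M,P)=\inf_\psi\ \inf_{\widehat g}\ \sup_{\theta\in\Theta}\ \E\,\|\widehat g(Y)-g_\theta\|_{2}^2,
\]
where $\widehat g$ ranges over all, possibly randomized, $L_2$-valued estimators. Let $\mathcal R^{\rm CF}(M,P)$ be the same quantity for Fourier sketches, and let $\mathcal R^{\rm all}(M)$ be the minimax risk given the whole sample. Thus $\mathcal R^{\rm all}\le\mathcal R^{\rm lin}\le\mathcal R^{\rm CF}$.

\begin{remark}[The role of precision]
Some limit on precision is necessary for general features. If $\psi=(M+1)^{-j}$ on the $j$th cell of a partition, one exact average encodes the whole histogram. The limit imposed here is mild: $A$ may be arbitrarily large and affects only constants, while the sampling error is of order $M^{-1/2}$.
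\end{remark}

\section{Lower bound analysis}\label{sec:lower}
We first show that a sum in $\R^m$ hides a typical summand up to total variation of order $\sqrt{m/M}$. We then replace observations one at a time, and apply the result to two mixtures that are much closer in $L_1$ than in $L_2$. We write $\TV$ for the largest difference between the probabilities that two laws give to an event, and $\Ent$ for differential entropy.

\subsection{The effect of one observation}
Fix a density $\rho$ on $\R^d$ and a Borel map $\psi:\R^d\to\R^m$. Let $U,U_1,U_2,\dots$ be i.i.d.\ with density $\rho$, and put $S_n=\sum_{j\le n}\psi(U_j)$. The terms in sums of random vectors below are independent. For a random vector $V$, define
\[
\tau(V)=\int\TV\big(V+\psi(u),\,V+\psi(U)\big)\,\rho(u)\,du .
\]
Convolution contracts total variation, so
\begin{equation}\label{eq:tau}
\tau(V+V')\le\tau(V),\qquad |\tau(V)-\tau(V')|\le2\,\TV(V,V').
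\end{equation}

The use of entropy increments in the next proof comes from the theory of random walks \cite{KV,BDKY}. The symmetrization is the device behind the maximal-correlation bound for partial sums \cite{DKS}. Combining them removes the logarithm that entropy alone would leave.

\begin{lemma}[A sum hides one observation]\label{lem:hide}
Fix $B\ge1$. Let $1\le m\le2M^{1-\varepsilon}$, $M/B\le N\le M$ and $k_0=\lfloor\sqrt{M/m}\rfloor$. Suppose that $|\psi(U)|\le M^B$ almost surely, and that the random vector $\zeta\in\R^m$ satisfies
\[
\E|\zeta|^2\le M^B,\qquad \Ent(\zeta)\ge-Bm\log M .
\]
If $\Xi$ is a sum of $k_0$ independent copies of $\zeta$, then $\tau(S_N+\Xi)\le C\sqrt{m/M}$.
\end{lemma}

\begin{proof}
Put $V_n=S_n+\zeta$ and $H_n=\Ent(V_n)$. The sequence $H_n$ is nondecreasing. Since the Gaussian maximizes entropy for a given second moment, $H_N-H_0\le Cm\log M$. Also,
\[
\sum_{N/k_0\le n\le N}\frac1n\ \ge\ \log(k_0/2)\ \ge\ c\log M .
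\]
Hence some integer $n\in[N/k_0,N]$ satisfies
\begin{equation}\label{eq:incr}
\mathcal I:=H_n-H_{n-1}\le Cm/n .
\end{equation}

The increment $\mathcal I$ is the mutual information of $U_n$ and $V_n$. For $\rho$-almost every $u$, the law of $V_{n-1}+\psi(u)$ therefore has a density $L(u,\cdot)$ with respect to the law of $V_n$. With $L$ evaluated at the independent pair $(U,V_n)$, we have $\mathcal I=\E[L\log L-L+1]$. Write $L-1=L_1+L_2$, where $L_1=(L-1)\mathbf 1_{\{L\le2\}}$. The function $x\log x-x+1$ is at least $(x-1)^2/3$ on $[0,2]$ and at least $(x-1)/3$ on $[2,\infty)$. Thus
\begin{equation}\label{eq:split}
\E L_1^2+\E|L_2|\le3\mathcal I .
\end{equation}

Let $k=\lfloor N/n\rfloor$, so that $N/(2n)\le k\le k_0$. Take independent copies $V^{(1)},\dots,V^{(k)}$ of $V_n$, with sum $T$. Put $V'=V_{n-1}+V^{(2)}+\dots+V^{(k)}$, so that $V'+\psi(U)$ has the law of $T$. For every Borel set $E$, symmetry gives
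\begin{align*}
\Prob(V'+\psi(u)\in E)-\Prob(T\in E)
&=\E\big[\mathbf 1_E(T)\,(L(u,V^{(1)})-1)\big]\\
&=\E\Big[\mathbf 1_E(T)\,\frac1k\sum_{j=1}^k\big(L(u,V^{(j)})-1\big)\Big].
\end{align*}
For fixed $u$, the means of $L_1(u,V_n)$ and $L_2(u,V_n)$ add to zero. Centring each of them, we bound the modulus of the last expression by
\[
\big(\E L_1(u,V_n)^2/k\big)^{1/2}+2\,\E|L_2(u,V_n)| .
\]
Integrating in $u$ and using \eqref{eq:incr} and \eqref{eq:split}, we obtain
\[
\tau(V')\le\sqrt{3\mathcal I/k}+6\mathcal I\le C\sqrt{m/N}+Cmk_0/N\le C\sqrt{m/M}.
\]
The vector $V'$ contains $kn-1\le N$ copies of $\psi(U)$ and $k\le k_0$ copies of $\zeta$. So \eqref{eq:tau} completes the proof.
\end{proof}

\subsection{A two-point bound for linear sketches}
Consider pairs of densities $(g_{0,\nu},g_{1,\nu})$ indexed by a random variable $\nu$. Suppose that, for a fixed $a\in(0,1/2]$ and some $\Delta>0$,
\begin{equation}\label{eq:pair}
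g_{0,\nu}\ge a\rho,\qquad g_{1,\nu}\ge a\rho,\qquad \E_\nu|g_{1,\nu}-g_{0,\nu}|\le\Delta\rho\qquad\text{almost everywhere.}
\end{equation}

\begin{lemma}[Replacement]\label{lem:replace}
Assume \eqref{eq:pair}. Let $\Xi$ be any random vector independent of $\nu$ and the sample, possibly zero. Let $Q_{i,\nu}$ be the law of $\sum_{j\le M}\psi(X_j)+\Xi$ when the $X_j$ are i.i.d.\ with density $g_{i,\nu}$. Then
\[
\E_\nu\TV(Q_{0,\nu},Q_{1,\nu})\le2M\Delta\;\tau\big(S_{\lfloor aM/2\rfloor}+\Xi\big)+e^{-aM/8}.
\]
\end{lemma}

\begin{proof}
Write $g_{i,\nu}=a\rho+(1-a)r_{i,\nu}$, and generate each observation by first choosing one of the two terms. Except with probability $e^{-aM/8}$, at least $aM/2$ observations come from $\rho$. Condition on such a choice, the same under both hypotheses.

Put $V=S_{\lfloor aM/2\rfloor}+\Xi$ and $t(u)=\TV(V+\psi(u),V+\psi(U))$. The function $t$ does not depend on $\nu$. Since $r_{1,\nu}-r_{0,\nu}$ integrates to zero, we may subtract the constant $\Prob(V+\psi(U)\in E)$ under the integral to get
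\[
\Big|\int\Prob(V+\psi(u)\in E)\,(r_{1,\nu}-r_{0,\nu})(u)\,du\Big|\le\int t\,|r_{1,\nu}-r_{0,\nu}|
\]
for every Borel set $E$. So changing the density of one observation from $r_{0,\nu}$ to $r_{1,\nu}$ moves the law of the whole sum by at most the right-hand side. By \eqref{eq:pair}, its mean over $\nu$ is at most $2\Delta\tau(V)$. At most $M$ changes are needed.
\end{proof}

\begin{theorem}[Two-point bound]\label{thm:twopoint}
Let $g_{i,\nu}$ be any densities satisfying \eqref{eq:pair}, and let $1\le P\le M^{1-\varepsilon}$. For every linear sketch, the laws $Q_{i,\nu}$ of the observation \eqref{eq:sketch} under $g_{i,\nu}$ satisfy
\begin{equation}\label{eq:twopoint}
\E_\nu\TV(Q_{0,\nu},Q_{1,\nu})\le C\Delta\sqrt{MP}+e^{-aM/8},
\end{equation}
where $C$ depends only on $a,\varepsilon,A$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:replace} to $MY$, with $m=2P$ and $\Xi=M^{1-A}\xi$. This $\Xi$ is a sum of $k_0$ copies of a Gaussian vector $\zeta$ with covariance $M^{2-2A}k_0^{-1}I$, and $\Ent(\zeta)\ge-Am\log M$. Lemma~\ref{lem:hide} applies with $N=\lfloor aM/2\rfloor$ and $B=\max(A,4/a)$.
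\end{proof}

\subsection{Main lower bound}
Let $b=b_{\min}$, and let $\varphi$ be the Laplace density with CF $(1+b^2|\eta|^2)^{-1}$. For $0<h\le\min(1,b,\bar\mu)/4$, define
\begin{equation}\label{eq:hard}
g_0(x)=\beta\,\varphi(x-2he_1)+(1-\beta)\,\varphi(x+he_1),\qquad g_1(x)=g_0(-x),\qquad \beta=\frac1{1+2\cosh(h/b)} .
\end{equation}
Let $\nu$ be uniform on $\{|\nu|\le\bar\mu/2\}$, and put $g_{i,\nu}=g_i(\cdot-\nu)$. These densities belong to the class \eqref{eq:model}.

\begin{lemma}[A reflected pair]\label{lem:pair}
We have $\|g_0-g_1\|_1\le Ch^2$ and $\|g_0-g_1\|_2^2\ge ch^{4-d}$. Condition \eqref{eq:pair} holds with $\Delta=Ch^2$, and with $a$ and $\rho$ independent of $h$. If $d=1$, then $|g_0-g_1|\le Ch\,\mathbf 1_{[-2h,2h]}$, and $\rho$ can be taken uniform on $[-\bar\mu,\bar\mu]$.
\end{lemma}

The proof is in Appendix~\ref{app:pair}.

\begin{theorem}[Lower bound for all linear sketches]\label{thm:lower}
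Under Assumption~\ref{ass}, if $1\le P\le M^{1-\varepsilon}$, then
\[
\mathcal R^{\rm lin}(M,P)\ge c\,(MP)^{-(4-d)/4}.
\]
\end{theorem}

\begin{proof}
Take $h^2=c_1(MP)^{-1/2}$, with $c_1$ so small that the right-hand side of \eqref{eq:twopoint} is at most $1/2$. For any estimator and any $\nu$,
\[
\|\widehat g-g_{0,\nu}\|_2^2+\|\widehat g-g_{1,\nu}\|_2^2\ge\tfrac12\|g_0-g_1\|_2^2 .
\]
Integrating against the minimum of $Q_{0,\nu}$ and $Q_{1,\nu}$ gives
\begin{equation}\label{eq:lecam}
\frac12\sum_{i=0}^1\E_{i,\nu}\|\widehat g-g_{i,\nu}\|_2^2\ge\frac14\|g_0-g_1\|_2^2\,\big(1-\TV(Q_{0,\nu},Q_{1,\nu})\big).
\end{equation}
Average over $\nu$ and use Lemma~\ref{lem:pair}.
\end{proof}

\subsection{Discussion of the lower bound}
Under the two hypotheses, the samples can be coupled so that they differ in $O(Mh^2)$ observations on average. With the full sample, these observations stand out because they lie mostly within distance $O(h)$ of $\nu$. A sketch fixed in advance cannot concentrate on that neighbourhood, and it hides of order $\sqrt{M/P}$ of them. The argument holds even if $\nu$ is revealed after the sketch has been formed. Since the prior does not depend on $\psi$, it also covers random features drawn independently of the data.

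\section{Exact empirical-CF values in one dimension}\label{sec:exact}
Exact CF values at closely spaced nodes could carry information that round-off destroys. On the line, this does not improve the rate. We show that a block of observations can play the part of $\zeta$ in Lemma~\ref{lem:hide}.

We use two published results. First, if $v(x)=\sum_{j\le n}c_je^{i\lambda_jx}$ with real $\lambda_j$, then on $[0,1]$ we have \cite[Theorems~2.3 and~9.1]{Erd}
\begin{equation}\label{eq:erd}
\|v\|_\infty\le\frac{\pi n}2\|v\|_2,\qquad \|v'\|_\infty\le C\Big(n^5+\sum_j\lambda_j^2\Big)^{1/2}\|v\|_\infty .
\end{equation}
Second, consider $n$ i.i.d.\ positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $R$. By the matrix Chernoff inequality \cite{Tropp}, their sum dominates $(n/2)I$ except with probability $me^{-n/(8R)}$.

\begin{theorem}[Lower bound without round-off]\label{thm:exact}
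Under Assumption~\ref{ass}, let $d=1$, $1\le P\le M^{1/3-\varepsilon}$ and $|\eta_1|,\dots,|\eta_P|\le M^A$. Every estimator $\widehat g$ based on the exact values $\widehat G_M(\eta_1),\dots,\widehat G_M(\eta_P)$ satisfies
\[
\sup_{\theta\in\Theta}\E\|\widehat g-g_\theta\|_2^2\ge c\,(MP)^{-3/4}.
\]
\end{theorem}

\begin{proof}
Let $\rho$ be uniform on $\Omega=[-\bar\mu,\bar\mu]$, and take $a$ from Lemma~\ref{lem:pair}. The real span of $1$, $\cos\eta_px$ and $\sin\eta_px$, $p\le P$, is closed under differentiation. Choose a basis $1,\psi_1,\dots,\psi_m$ of it that is orthonormal in $L_2(\rho)$. Here $m\le2P$, and we may assume $m\ge1$. The CF values are a function of $\sum_j\psi(X_j)$, where $\psi=(\psi_1,\dots,\psi_m)$. By \eqref{eq:erd}, the functions $|\psi|$, $|\psi'|$ and $|\psi''|$ are at most $M^C$ on $\Omega$.

\emph{Nondegeneracy of a block.} Put $N=\lfloor aM/4\rfloor$, $k_0=\lfloor\sqrt{M/m}\rfloor$ and $n_0=\lfloor N/k_0\rfloor$. Then $n_0/m^2\ge cM^{3\varepsilon/2}$. The Poincar\'e inequality gives $\Gamma:=\E\,\psi'(U)\psi'(U)^\top\succeq cI$. The first inequality in \eqref{eq:erd} gives $\psi'^\top\Gamma^{-1}\psi'\le Cm^2$ on $\Omega$. By the matrix Chernoff inequality, a uniform point $x\in\Omega^{n_0}$ satisfies
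\begin{equation}\label{eq:gram}
\sum_{j\le n_0}\psi'(x_j)\psi'(x_j)^\top\succeq I
\end{equation}
except with probability $e^{-M^{\varepsilon}}$.

At a point satisfying \eqref{eq:gram}, select $m$ indices for which the matrix $J$ with columns $\psi'(x_j)$ has the largest $|\det J|$. By Cramer's rule, every $\psi'(x_j)$ is a combination of these columns with coefficients in $[-1,1]$. Hence $I\preceq n_0m\,JJ^\top$, and the least singular value of $J$ is at least $1/M$.

\emph{Entropy of a block.} Partition $\Omega^{n_0}$ into equal cubes of side $s\ge M^{-C}$, so small that every such matrix $J$ varies by at most $1/(2M)$ in operator norm on each cube. Call a cube good if it contains a point satisfying \eqref{eq:gram}, and fix the indices selected at one such point. On a good cube, with the other coordinates held fixed, the map from the selected coordinates to $\sum_j\psi(x_j)$ is injective. Its Jacobian determinant has modulus at least $(2M)^{-m}$.

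Let $\zeta$ have the law of $S_{n_0}$, conditioned on $(U_1,\dots,U_{n_0})$ lying in a good cube. Conditioning further on the cube and on the unselected coordinates can only lower the average entropy. The change-of-variables formula then gives
\[
\Ent(\zeta)\ge m\log\frac s{2M}\ge-Cm\log M .
\]
Moreover, $|\zeta|\le M^C$ and $\TV(\zeta,S_{n_0})\le e^{-M^\varepsilon}$.

\emph{Conclusion.} Let $\Xi$ be a sum of $k_0$ copies of $\zeta$. Since $N+k_0n_0\le\lfloor aM/2\rfloor$, \eqref{eq:tau} and Lemma~\ref{lem:hide} give
\[
\tau(S_{\lfloor aM/2\rfloor})\le\tau(S_N+\Xi)+2k_0e^{-M^\varepsilon}\le C\sqrt{P/M}.
\]
Lemma~\ref{lem:replace}, applied with no added noise, now yields \eqref{eq:twopoint} for the exact values. The proof of Theorem~\ref{thm:lower} applies unchanged.
\end{proof}

\section{A matching Fourier-mixture estimator}\label{sec:upper}
Throughout this section, $M^\varepsilon\le P\le M^{\alpha_d-\varepsilon}$. We set
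\[
W=(MP)^{1/4}\le M^{1/2},\qquad \delta^2=W^{d-4}=\frac{W^d}{MP},\qquad \gamma=\frac\varepsilon8,\qquad \kappa=\frac{\gamma}{32K}.
\]
The aim is a squared error of order $\delta^2$. We subsample dyadic frequency bands, as is done for the recovery of Besov functions in \cite{Siegel}. We then fit the mixture by a supremum criterion in the spirit of the Dantzig selector \cite{CT}. Spatial weights and the positivity of the mixture remove the logarithm that such a criterion usually costs.

\subsection{Description}
\paragraph{Frequency bands.}
Let $\chi$ be smooth, radial and radially nonincreasing, with $\chi=1$ for $|\eta|\le1$ and $\chi=0$ for $|\eta|\ge2$. The letter $w$ ranges over $\{1,2,4,\dots\}$. Put $\chi_1=\chi$, and $\chi_w(\eta)=\chi(\eta/w)-\chi(2\eta/w)\ge0$ for $w\ge2$. If $f$ has Fourier transform $F$, let
\[
f_w(x)=(2\pi)^{-d}\int\chi_w(\eta)F(\eta)e^{-i\eta\cdot x}\,d\eta,\qquad\text{so that}\quad f=\sum_wf_w\ \text{ in }L_2 .
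\]
Uniformly over $\Theta$, we have $|\nabla^j\Phi_k(\eta)|\le C_j(1+|\eta|)^{-2-j}$ for all $j\ge0$, with an extra factor $(1+|\eta|)^{-1}$ for Gaussian components. Integration by parts shows that a component density $\phi$ centred at $z$ satisfies, for every $\ell\ge0$,
\begin{equation}\label{eq:decay}
|\phi_w(x)|\le C_\ell\,w^{d-2}(1+w|x-z|)^{-\ell}\times
\begin{cases}1&\text{(Laplace)},\\ w^{-1}&\text{(Gaussian)}.\end{cases}
\end{equation}

\paragraph{Nodes.}
For each $w\le W$, we place $n_w=\lfloor(1-2^{-\gamma})P(w/W)^\gamma\rfloor$ nodes $\eta_{w,p}$ in the ball $B_w=\{|\eta|\le2w\}$. Then $\sum_wn_w\le P$ and $n_w\ge M^{\varepsilon/2}$. The associated quadrature for $f_w$ is
\[
T_wF(x)=\frac{|B_w|}{(2\pi)^dn_w}\sum_{p=1}^{n_w}\chi_w(\eta_{w,p})F(\eta_{w,p})e^{-i\eta_{w,p}\cdot x}.
\]
Write $\|f\|_*=\sup_{|x|\le M}|f(x)|$ and $\Upsilon=\int_{|\eta|\le4W}(1+|\eta|)^{-2}d\eta$.

\begin{lemma}[Choice of nodes]\label{lem:nodes}
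There are deterministic nodes such that, for every $w\le W$,
\begin{equation}\label{eq:energy}
\frac1{n_w^2}\sum_{p,p'}(1+|\eta_{w,p}-\eta_{w,p'}|)^{-2}\le C\Big(\frac1{n_w}+\frac\Upsilon{w^d}\Big),
\end{equation}
and, for all $\theta,\theta'\in\Theta$, with $f=g_{\theta'}-g_\theta$ and $F=G_{\theta'}-G_\theta$,
\begin{equation}\label{eq:quad}
\|T_wF-f_w\|_*\le M^{-\varepsilon/8}\|f_w\|_*+M^{-2}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:nodes}. We fix such nodes.

\paragraph{Training criterion.}
Regard $Y$ as a list of complex values at the nodes. Let $\mathcal C_\theta=\{z_1,\dots,z_K\}$ be the set of centres of $g_\theta$, and put $s_w=\delta\,w^{d/2}(w/W)^\gamma$. Define
\begin{equation}\label{eq:crit}
Z(\theta)=\max_{w\le W}\ \sup_{|x|\le M}\ \frac{|T_w(Y-G_\theta)(x)|}{s_w\,\big(1+w\dist(x,\mathcal C_\theta)\big)^{\kappa}},
\qquad \widehat\theta\in\arg\min_{\theta\in\Theta}Z(\theta).
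\end{equation}
The criterion is continuous in $(Y,\theta)$ and $\Theta$ is compact, so a measurable minimizer exists.

\subsection{Sampling error and stability}
\begin{lemma}[The criterion at the true parameter]\label{lem:noise}
If the data have density $g_\theta$, then $\E Z(\theta)^2\le C$, with or without round-off.
\end{lemma}

\begin{proof}
Fix $q>d/\kappa$, and put $\mathcal E_w=T_w(Y-G_\theta)$. Apart from round-off, $\mathcal E_w(x)$ and each coordinate of $w^{-1}\nabla\mathcal E_w(x)$ have the form
\[
\frac1M\sum_{j=1}^M\big(v(X_j)-\E v(X_j)\big),\qquad v(y)=\frac{w^d}{n_w}\sum_pc_p\,e^{i\eta_{w,p}\cdot y},\quad |c_p|\le C.
\]
Clearly $|v|\le Cw^d$. Since $|G_\theta(\eta)|\le C(1+|\eta|)^{-2}$, \eqref{eq:energy} gives $\E|v(X_1)|^2\le C(w^{2d}/n_w+\Upsilon w^d)$. By Bernstein's inequality, the $L_q(\Prob)$ norm of each of these quantities is at most
\begin{equation}\label{eq:three}
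C\Big(\frac{w^d}{\sqrt{n_wM}}+\sqrt{\frac{\Upsilon w^d}M}+\frac{w^d}M\Big).
\end{equation}
Round-off adds at most $Cw^dM^{-A}$, which the third term absorbs.

The third term is at most the first, because $n_w\le M$. The first is at most $C\delta w^{d/2}(w/W)^{(d-\gamma)/2}$, and $(d-\gamma)/2\ge2\gamma$. For the second, note that $\Upsilon$ is $O(1)$, $O(\log M)$ and $O(W)$ for $d=1,2,3$, respectively. Also $P/W=(P^3/M)^{1/4}$ and $P/W^2=(P/M)^{1/2}$. The restriction $P\le M^{\alpha_d-\varepsilon}$ therefore gives
\[
\frac{\Upsilon}{M\delta^2}=\frac{\Upsilon P}{W^d}\le CM^{-\varepsilon/2}\log M\le M^{-\varepsilon/4}\le(w/W)^{4\gamma}.
\]
So \eqref{eq:three} is at most $Cs_w(w/W)^\gamma$.

Tile $\R^d$ by cubes $Q$ of side $1/w$. Since $q>d$, the Sobolev inequality gives
\[
\E\sup_Q|\mathcal E_w|^q\le Cw^d\,\E\int_Q\big(|\mathcal E_w|^q+|w^{-1}\nabla\mathcal E_w|^q\big)\le Cs_w^q(w/W)^{\gamma q}.
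\]
Since $\kappa q>d$, we have $\sum_Q\sup_{x\in Q}(1+w\dist(x,\mathcal C_\theta))^{-\kappa q}\le C$. Summing over cubes and bands yields $\E Z(\theta)^q\le C\sum_{w\le W}(w/W)^{\gamma q}\le C$.
\end{proof}

The criterion gives weak control near a fitted centre that is far from every true centre. The next lemma uses positivity to show that a Laplace component at such a centre has small weight.

\begin{lemma}[Stability of positive mixtures]\label{lem:stable}
Let $\theta,\theta'\in\Theta$, $f=g_{\theta'}-g_\theta$ and $D(x)=\max\{\dist(x,\mathcal C_\theta),\dist(x,\mathcal C_{\theta'})\}$. Suppose that, for some $Z\ge1$,
\begin{equation}\label{eq:hyp}
|f_w(x)|\le Zs_w(1+wD(x))^\kappa\qquad\text{for all }x\in\R^d,\ w\le W.
\end{equation}
Then $\|f\|_2\le CZ\delta$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Consider a Laplace component of either mixture, with weight $\beta$ and centre $z$. Then $r=D(z)\le2\bar\mu$ is the distance from $z$ to the centres of the other mixture. We claim that
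\begin{equation}\label{eq:weight}
\beta\le CZ(1+Wr)^{-1/(8K)}.
\end{equation}
Put $R=(Wr)^{1/(2K)}$. We may assume $R\ge\max(4,2\bar\mu)$, since otherwise \eqref{eq:weight} follows from $\beta\le1$. The $K$ open intervals $(rR^{-2j-2},rR^{-2j})$, $0\le j<K$, are disjoint. So one of them contains none of the distances from $z$ to the other $K-1$ centres of the same mixture. For that $j$, choose a power of two with
\[
1\le R^{2j+1}/r\le w<2R^{2j+1}/r\le2W/R .
\]
Every centre $z'$ of either mixture is now either \emph{near}, with $w|z'-z|\le2/R$, or \emph{far}, with $w|z'-z|\ge R$. All centres of the other mixture are far.

For a component $\phi$ with centre $z'$ and profile $\Phi$,
\[
\phi_w(z)=(2\pi)^{-d}\int\chi_w(\eta)\,\Phi(\eta)\cos\big(\eta\cdot(z'-z)\big)\,d\eta .
\]
This is nonnegative if $z'$ is near, and at least $cw^{d-2}$ for the chosen component. If $z'$ is far, its modulus is at most $Cw^{d-2}/R$ by \eqref{eq:decay}. The near components all enter $f$ with the same sign, so
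\[
w^{2-d}|f_w(z)|\ge c\beta-C/R .
\]
On the other hand, $w^{2-d}s_w=(w/W)^{2-d/2+\gamma}\le(2/R)^{1/2}$ and $(1+wr)^\kappa\le(1+R^{2K})^\kappa\le2R^{1/4}$. Hence \eqref{eq:hyp} gives $\beta\le CZR^{-1/4}$, which proves \eqref{eq:weight}.

\emph{Step 2.} Fix $w\le W$, index the $2K$ components by $k$, and put $r_k=D(z_k)$. Let $\beta_{k,w}=\beta_k$ for Laplace components and $\beta_{k,w}=\beta_k/w$ for Gaussian ones. In both cases
\begin{equation}\label{eq:weight2}
\beta_{k,w}\le CZ(1+wr_k)^{-1/(8K)},
\end{equation}
by \eqref{eq:weight} and by $r_k\le2\bar\mu$, respectively.

Put $t=\gamma/4$, so that $\kappa=t/(8K)$. Write $|f_w|=|f_w|^t|f_w|^{1-t}$. Bound the first factor by \eqref{eq:decay} with $\ell t\ge d+1$, and the second by \eqref{eq:hyp}. This gives
\[
|f_w(x)|\le C\,w^{(d-2)t}(Zs_w)^{1-t}\sum_k\beta_{k,w}^t\,(1+w|x-z_k|)^{-d-1}(1+wD(x))^\kappa .
\]
Since $D$ is $1$-Lipschitz, $1+wD(x)\le(1+wr_k)(1+w|x-z_k|)$. By \eqref{eq:weight2}, the sum is at most $CZ^t\sum_k(1+w|x-z_k|)^{-d}$. Therefore
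\[
\|f_w\|_2\le CZ\,w^{-d/2}w^{(d-2)t}s_w^{1-t}=CZ\delta\,(w/W)^{\gamma(1-t)-t(4-d)/2}\le CZ\delta\,(w/W)^{\gamma/2}.
\]
For $w>W$, \eqref{eq:decay} gives $\|f_w\|_2\le Cw^{(d-4)/2}$. Summing the two geometric series proves the lemma.
\end{proof}

\subsection{Main upper bound}
\begin{theorem}[Exact order of the risk]\label{thm:upper}
Under Assumption~\ref{ass}, let $M^\varepsilon\le P\le M^{\alpha_d-\varepsilon}$. With or without round-off, the estimator \eqref{eq:crit} satisfies
\[
\sup_{\theta\in\Theta}\E\|g_{\widehat\theta}-g_\theta\|_2^2\le C(MP)^{-(4-d)/4}.
\]
Consequently, in this range,
\[
c\,(MP)^{-(4-d)/4}\le\mathcal R^{\rm lin}(M,P)\le\mathcal R^{\rm CF}(M,P)\le C\,(MP)^{-(4-d)/4}.
\]
\end{theorem}

\begin{proof}
Let $\theta$ be the true parameter and put $Z=1+Z(\theta)$. Let $f=g_{\widehat\theta}-g_\theta$, with Fourier transform $F$, and define $D$ with $\theta'=\widehat\theta$. Since $Z(\widehat\theta)\le Z(\theta)$,
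\[
|T_wF(x)|\le2Zs_w(1+wD(x))^\kappa\qquad\text{for }|x|\le M,\ w\le W.
\]
Note that $s_w\ge W^{-2}\ge1/M$, and that $1+wD(x)\le M^2$ for $|x|\le M$. So \eqref{eq:quad} first gives $\|f_w\|_*\le CZs_wM^{2\kappa}$. As $2\kappa\le\varepsilon/8$, a second use of \eqref{eq:quad} gives $\|T_wF-f_w\|_*\le CZs_w$. For $|x|>M$, \eqref{eq:decay} with $\ell=1$ gives $|f_w(x)|\le C/M\le Cs_w$.

Thus \eqref{eq:hyp} holds with $CZ$ in place of $Z$. Lemmas~\ref{lem:stable} and~\ref{lem:noise} yield $\E\|f\|_2^2\le C\delta^2$. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\section{Consequences for complexity}\label{sec:complexity}
\begin{corollary}[The number of nodes needed]\label{cor:threshold}
Under Assumption~\ref{ass}, let $P=M^{\lambda+o(1)}$ with $\lambda>0$. Then $\mathcal R^{\rm lin}(M,P)$ and $\mathcal R^{\rm CF}(M,P)$ both equal
\[
M^{-\frac{4-d}4\,(1+\min(\lambda,\alpha_d))+o(1)}.
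\]
The exponent agrees with that of $\mathcal R^{\rm all}(M)$ if and only if $\lambda\ge\alpha_d$.
\end{corollary}

\begin{proof}
For $\lambda<\alpha_d$, use Theorem~\ref{thm:upper} with small $\varepsilon$. For $\lambda\ge\alpha_d$, use only $\lfloor M^{\alpha_d-\varepsilon}\rfloor$ nodes and let $\varepsilon\to0$. This gives the upper bound, which also applies to $\mathcal R^{\rm all}$.

It remains to bound $\mathcal R^{\rm all}$ from below. We apply \eqref{eq:lecam} to the laws of the full sample under the pair \eqref{eq:hard}. For $d=2,3$, their distance is at most $CMh^2$, and $h^2=c/M$ gives $\mathcal R^{\rm all}\ge cM^{-(4-d)/2}$. For $d=1$, Lemma~\ref{lem:pair} gives $\int(g_1-g_0)^2/g_0\le Ch^3$. Taking $h^3=c/M$ gives $\mathcal R^{\rm all}\ge c/M$.
\end{proof}

\begin{center}
\begin{tabular}{cccc}
\hline
$d$ & Risk in the range of Theorem~\ref{thm:upper} & Full-sample risk & Threshold for $P$\\
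\hline
1 & $(MP)^{-3/4}$ & $M^{-1+o(1)}$ & $M^{1/3+o(1)}$\\
2 & $(MP)^{-1/2}$ & $M^{-1+o(1)}$ & $M^{1+o(1)}$\\
3 & $(MP)^{-1/4}$ & $M^{-1/2+o(1)}$ & $M^{1+o(1)}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Comparison with the earlier error bound.}
Consider the simplified bound in \cite[Theorem~5.1]{DE}, for a window $[-\eta',\eta']^d$ with $\eta'\ge1$. Its truncation term is at least $c\,\eta'^{\,d-4}$ once a Laplace component is allowed, and its sampling term is at least $c\,\eta'^{\,d}/M$. The sum is at least $cM^{-(4-d)/4}$. In the range of Theorem~\ref{thm:upper}, this order can be improved by the factor $P^{-(4-d)/4}$. No choice of nodes, loss, optimizer or bounded features improves it further in the model \eqref{eq:sketch}.

\paragraph{Comparison with Expectation--Maximization.}
For fixed $d$, a training epoch in \cite{DE} costs of order $PK$ operations, against $MK$ for an iteration of Expectation--Maximization. If the minimax exponent is to be retained, the epoch cost cannot be independent of $M$. It is at least $M^{1/3-o(1)}$ on the line, where a polynomial saving remains. It is at least $M^{1-o(1)}$ in dimensions two and three, where none does.

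\paragraph{Scope.}
These are worst-case statements, driven by Laplace components with nearly coincident centres. They do not conflict with the $M^{-1/2}$ decay of the $L_2$ norm observed in \cite{DE} for a fixed Gaussian mixture. For $d=1$, the hard targets satisfy all the modelling assumptions of \cite{DE}. For $d=2,3$, they lie in its model class and in $L_2$. Like every mixture with a Laplace component of positive weight in those dimensions, they are unbounded, whereas \cite[Theorem~5.1]{DE} is stated for bounded targets.

\section{Conclusion and future work}\label{sec:conclusion}
For bounded-parameter Gaussian--Laplace mixtures with at least two Laplace components and $d\le3$, we determined the risk of the best polynomial-precision linear sketch when $M^\varepsilon\le P\le M^{\alpha_d-\varepsilon}$. Its order depends only on the product $MP$, and Fourier features attain it. Finitely many parameters thus do not guarantee a short rate-optimal sketch.

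Several questions remain open. We have not removed round-off from the lower bound for $d=2,3$, or determined the subpolynomial factors near the threshold. The upper bound uses the nonconvex criterion \eqref{eq:crit}, and we do not know whether the loss of \cite{DE} attains the same rate with suitable nodes and weights. Finally, the lower bound concerns features fixed before the data are seen, and it would be useful to know how much a second pass can save.

\appendix
\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
Put $f=g_0-g_1$. Since $1-\beta=2\beta\cosh(h/b)$, the Fourier transform of $f$ is
\[
\frac{2i\,[\beta\sin2s-(1-\beta)\sin s]}{1+b^2|\eta|^2}
=\frac{4i\beta\,\sin s\,[\cos s-\cosh(h/b)]}{1+b^2|\eta|^2},\qquad s=h\eta_1 .
\]
Its modulus is at least $ch^2$ on $[1/h,2/h]^d$. Plancherel's theorem gives $\|f\|_2^2\ge ch^{4-d}$.

Suppose $d=1$, so that $\varphi(x)=e^{-|x|/b}/(2b)$. For $x>2h$,
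\[
f(x)=2\varphi(x)\big[\beta\sinh(2h/b)-(1-\beta)\sinh(h/b)\big]=0 .
\]
As $f$ is odd and $\varphi$ is Lipschitz, $|f|\le Ch\,\mathbf 1_{[-2h,2h]}$. Hence $\|f\|_1\le Ch^2$. The function $\E_\nu|f(\cdot-\nu)|$ is at most $Ch^2$ and vanishes outside $[-\bar\mu,\bar\mu]$. On that interval $g_{i,\nu}\ge c$. This proves \eqref{eq:pair} with $\rho$ uniform.

For $d=2$, we have $\varphi(x)=K_0(|x|/b)/(2\pi b^2)$, where $K_0$ is the modified Bessel function. For $d=3$, we have $\varphi(x)=e^{-|x|/b}/(4\pi b^2|x|)$. Let $\rho$ be proportional to $(1+|x|)^{(1-d)/2}e^{-|x|/b}$. A bounded translation changes $\rho$ by a bounded factor, and $\varphi\ge c\rho$. Thus $g_{i,\nu}\ge a\rho$ for a fixed $a$. For $j=1,3$, the explicit formulas give
\[
|\nabla^j\varphi(x)|\le C|x|^{2-d-j}\quad(0<|x|\le1),\qquad |\nabla^j\varphi(x)|\le C\rho(x)\quad(|x|\ge1).
\]
Near the origin, $\int_{|x|\le4h}|f|\le Ch\int_{|x|\le6h}|\nabla\varphi|\le Ch^2$. For $|x|>4h$, the even-order terms of the Taylor expansion cancel, and $1-3\beta=O(h^2)$. Hence
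\[
|f(x)|\le2h|1-3\beta|\,|\nabla\varphi(x)|+Ch^3\sup_{|y|\le2h}|\nabla^3\varphi(x-y)|
\le\begin{cases}Ch^3|x|^{-d-1},&4h<|x|\le2,\\ Ch^3\rho(x),&|x|>2.\end{cases}
\]
Integration gives $\|f\|_1\le Ch^2$. Finally, $\E_\nu|f(x-\nu)|$ is at most $C\|f\|_1\le Ch^2\rho(x)$ for $|x|\le2+\bar\mu$, and at most $Ch^3\rho(x)$ elsewhere. \qed

\section{Proof of Lemma~\ref{lem:nodes}}\label{app:nodes}
Fix $w$, and draw its nodes independently and uniformly from $B_w$. The left-hand side of \eqref{eq:energy} has mean at most $1/n_w+\Upsilon/|B_w|$. By Markov's inequality, \eqref{eq:energy} holds with probability at least $1/2$.

Now fix $\theta,\theta'$. The balls of radius $M^{\varepsilon/(16d)}/w$ around the $2K$ centres lie in $\{|x|\le M\}$ and have total volume at most $CM^{\varepsilon/16}w^{-d}$. By \eqref{eq:decay} with large $\ell$, the integral of $|f_w|$ outside them is at most $M^{-5}$. Hence
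\[
|B_w|\,\|\chi_wF\|_\infty\le|B_w|\,\|f_w\|_1\le C\big(M^{\varepsilon/16}\|f_w\|_*+M^{-3}\big).
\]
For fixed $x$, $T_wF(x)$ is an average of $n_w\ge M^{\varepsilon/2}$ independent terms with mean $f_w(x)$, each bounded by this quantity. By Hoeffding's inequality, except with probability $4e^{-c\log^2M}$,
\[
|T_wF(x)-f_w(x)|\le\frac{C\log M}{\sqrt{n_w}}\big(M^{\varepsilon/16}\|f_w\|_*+M^{-3}\big)\le M^{-\varepsilon/8}\|f_w\|_*+M^{-3}.
\]
The first and last expressions are Lipschitz in $(\theta,\theta',x)\in\Theta^2\times\{|x|\le M\}$, with constant at most $M^C$ for every choice of nodes. This set has fixed dimension, so it has a net of mesh $M^{-C-3}$ and polynomial size. A union bound over the net proves \eqref{eq:quad} with probability $1-o(1)$. Some choice of nodes therefore has both properties. \qed

\end{document}
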